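# What unpaired domains determine in multi-domain generation: a sharp lower bound and an undecidable identified set

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Kong, Gong and Zhang (2023) model several image domains by one generator, a shared content variable, and component-wise increasing style maps. They state that the unpaired marginals identify the joint distribution. We observe that their domain variability assumption cannot be satisfied, and we study what their other assumptions give for smooth invertible models. The joint distribution is then identifiable exactly when the content is one-dimensional. In higher dimension, consider two domains whose style maps differ almost everywhere. For every bounded continuous loss, the minimax translation risk equals the best risk obtainable by ignoring the content, however many domains are observed.

The shared generator can still constrain the joint distribution. When the changes of style generate an amenable group, as they do for Gaussian styles, we characterize the weak closure of the compatible joint distributions. Membership in this set can be undecidable. This happens for three domains with styles $\mathcal N(1,1)$, $\mathcal N(2,4)$, $\mathcal N(3,9)$, and for almost every Gaussian model with enough domains. The proof also shows that no algorithm decides whether a given rational distribution on three sites of $\mathbb Z^2$, over a finite alphabet given with it, extends to a stationary field.

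## 1 Introduction

A multi-domain generative model should produce tuples of images that show one content in several styles. Its training data are unpaired, so they reveal only the marginals of the tuple. Xie et al. (2023) restrict the model in two ways: all domains use the same generator, and the domain acts only through increasing maps of the style coordinates. Their Theorem 3.2 states that the marginals then determine the joint distribution, under four assumptions A1–A4.

Assumptions A1–A3 hold, for example, for generic Gaussian styles with enough domains. Assumption A4 holds for no model (Proposition 3.1). We therefore ask how much of the conclusion survives without it.

A small example shows what can be lost. Take planar content and a scalar style $s$, with laws $\mathcal N(0,1)$, $\mathcal N(1,1)$, $\mathcal N(0,4)$ in three domains. Modify the generator so that it first rotates the content by the angle $\pi s$. No marginal changes, yet translation from the first domain to the second now sends content $c$ to $-c$.

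Such rotations are a familiar source of non-identifiability, but they do not tell us which joint distributions remain possible. The generator does not see the domain label. A distortion chosen at one style value must be reused whenever that value occurs, in any domain. This links different tuples along the orbits of a group, and the relations in the group constrain the joint distribution.

Under A1–A3, our contributions are as follows.

1. We show that the joint distribution is identifiable if and only if the content has dimension one. In higher dimension we compute the minimax translation risk between domains whose style maps differ almost everywhere. For bounded continuous losses, it is the risk of ignoring the content (Theorem 3.4).

2. For content of dimension at least two and an amenable style group, we determine the weak closure of the compatible joint distributions. A candidate belongs to it exactly when its conditional laws can be glued along almost every orbit (Theorem 3.5).

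3. In that setting, with analytic style maps, we prove that membership of an explicit rational candidate is undecidable if the group contains $\mathbb Z^2$, and decidable if it is cyclic (Theorem 3.7). The main step is the undecidability of the stationary extension problem for a given rational measure (Theorem 3.6), an outcome suggested by Goldstein et al. (2017).

## 2 Related Work

**Content–style identifiability.** The argument that identifies the style comes from Hyvärinen et al. (2019), Kong et al. (2022) and Xie et al. (2023). We reuse it in Lemma 3.2. Shrestha & Fu (2025) remove component-wise independence and allow two domains, while keeping the domain variability assumption. Later work restricts the Jacobian of the generator (Timilsina et al., 2026), or combines Jacobian sparsity with an aligned pair (Shrestha et al., 2026). Our lower bound shows that some information beyond A1–A3 is indispensable.

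**Non-identifiability.** Measure-preserving maps are a standard obstruction in nonlinear ICA (Hyvärinen & Pajunen, 1999) and in unpaired translation (Moriakov et al., 2020; Li et al., 2026). For counterfactuals, the contrast between scalar and multi-dimensional noise appears in Nasr-Esfahany et al. (2023) and Nasr-Esfahany & Kiciman (2023), and Melnychuk et al. (2023) study partial identification. Our opening example and the dimension threshold follow the same idea. What we add is the exact risk, the identified set under a shared generator, and its undecidability.

**Stationary extensions.** Pivato (2001) connects the extension of finite marginals to undecidable tiling problems. Chazottes et al. (2012) realize computable convex sets as images of faces of the set of extendible marginals. Wang & Navascués (2018) show that exact linear optimization over this set is undecidable. Goldstein et al. (2017, Section 7) prove undecidability when only the *support* of the marginal is prescribed, and remark that this suggests undecidability for a prescribed *measure*. To our knowledge, that has not been proved for explicitly given rational measures. The obstacle is that a reduction must write down probabilities without knowing the tile frequencies.

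We hide these frequencies by the random recolouring of Goldreich et al. (1991) and by additive secret sharing, in the spirit of zero-knowledge PCPs (Kilian et al., 1997). Broadbent & Grilo (2020) use locally simulatable proofs for a similar purpose in the finite quantum marginal problem.

## 3 Limits of Unsupervised Joint Distribution Learning

We first describe all models that match the marginals. We then give the lower bound, the identified set and the undecidability results. Most proofs are in the appendices.

### 3.1 Compatible joint distributions

Let $C=\mathbb R^m$ be the content space and $S=\mathbb R^k$ the style space, with $m,k\ge1$. Write $\gamma=\mathcal N(0,I_m)$. A *model* is $\theta=(g,f_1,\dots,f_d)$. Here $g$ is a smooth diffeomorphism from $C\times S$ onto a fixed data manifold $\mathcal X$, and each $f_u$ is a component-wise increasing smooth diffeomorphism of $S$. The model generates the tuple

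$$x^{(u)}=g(c,f_u(t)),\qquad u=1,\dots,d,\qquad (c,t)\sim\gamma\otimes\mathcal N(0,I_k).\tag{1}$$

The style noise $t$ is shared, as in the implementation and Appendix F of Xie et al. (2023). Their equation (2) instead draws independent styles; we return to that version in Section 3.2.

Let $P_u$ be the law of $f_u(t)$, and let $q_{u,i}$ be the log density of its $i$-th coordinate. Assumptions A1 and A2 ask for smooth positive densities with independent coordinates, and hold automatically here. The other two are as follows.

- **A3.** Put $w(s,u)=(q'_{u,i}(s_i),q''_{u,i}(s_i))_{i\le k}\in\mathbb R^{2k}$. For each $s$ there are domains $u_0,\dots,u_{2k}$ such that the $2k$ vectors $w(s,u_j)-w(s,u_0)$ are linearly independent.
- **A4.** If $A\subset C\times S$ has positive probability in every domain and is not of the form $B\times S$, then two domains give $A$ different probabilities.

**Proposition 3.1.** *No model satisfies A4.*

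*Proof.* Choose $B\subset C$ with $\gamma(B)=1/2$ and a half-space $E\subset S$. The set $(B\times E)\cup(B^c\times E^c)$ has probability $\frac12P_u(E)+\frac12P_u(E^c)=\frac12$ in every domain. It is not of the excluded form, even up to a null set. ∎

Fix a true model $\theta$. Call $\theta'$ *compatible* if it has the same dimensions and gives every $x^{(u)}$ the same law as $\theta$ does. Define

$$a_u=f_u\circ f_1^{-1},\qquad \Gamma=\langle a_1,\dots,a_d\rangle .$$

We call $\Gamma$ the *style group*. Note that $a_1$ is the identity, and that (1) reads $x^{(u)}=g(c,a_us)$ with $s\sim P_1$.

The map $(s,c_1,\dots,c_d)\mapsto(g(c_u,a_us))_{u\le d}$ is a homeomorphism from $S\times C^d$ onto a closed subset of $\mathcal X^d$. We use it to regard laws on $S\times C^d$ as joint distributions of images. Thus $c_u$ is the true content of the $u$-th image, and the true joint distribution has $c_1=\dots=c_d$.

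A *twist* is a family $\Phi=(\Phi_s)_{s\in S}$ of $\gamma$-preserving diffeomorphisms of $C$, jointly smooth in $(s,c)$. Put

$$\Lambda_\Phi=\operatorname{Law}\big(s,\Phi_{a_1s}(c),\dots,\Phi_{a_ds}(c)\big),\qquad(s,c)\sim P_1\otimes\gamma .$$

**Lemma 3.2.** *Under A3, the joint distributions of the compatible models are exactly the laws $\Lambda_\Phi$. Each is attained by a model with the true style maps $f_u$.*

The *identified set* $\mathcal I$ is the weak closure of $\{\Lambda_\Phi\}$. Taking the closure does not change the sharp bounds on the mean of any bounded continuous statistic.

The next lemma removes smoothness and invertibility from the problem. A *content field* is a Borel map $\xi:S\times[0,1]\to C$ such that, for uniform $\omega$, we have $\xi(s,\omega)\sim\gamma$ for every $s$. Put

$$\Lambda_\xi=\operatorname{Law}\big(s,\xi(a_1s,\omega),\dots,\xi(a_ds,\omega)\big),$$

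where $s\sim P_1$ is independent of $\omega$.

**Lemma 3.3.** *If $m\ge2$, then $\Lambda_\xi\in\mathcal I$ for every content field $\xi$.*

Twists give content fields, and a mixture of two content fields is again one. Hence $\mathcal I$ is convex when $m\ge2$. By separation, a law lies outside $\mathcal I$ exactly when some bounded continuous statistic has a mean under it that violates the sharp bounds.

### 3.2 A sharp lower bound for translation

A *translator* from domain $u$ to domain $v$ is a Markov kernel $T$ from $\mathcal X$ to $\mathcal X$. This includes every procedure trained on unpaired samples, since those samples have the same law under all compatible models.

**Theorem 3.4.** *Assume A3.*

*(a) All compatible models have the same joint distribution if and only if $m=1$.*

*(b) Let $m\ge2$, and let $f_u\neq f_v$ almost everywhere. For every bounded continuous loss $\ell$ on $\mathcal X\times\mathcal X$,*

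$$\inf_T\ \sup_{\theta'\text{ compatible}}\mathbb E_{\theta'}\,\ell\big(T(x^{(u)}),x^{(v)}\big)=\mathbb E_{s\sim P_1}\ \inf_{y\in\mathcal X}\ \mathbb E_{c\sim\gamma}\,\ell\big(y,g(c,a_vs)\big).\tag{2}$$

The right side is the optimal risk of a translator that reads the style of its input and discards the content. Adding domains does not reduce it. A penalty on the style maps, such as the sparsity mask of Xie et al., does not reduce it either, because the lower bound uses only models with the true $f_u$.

If the styles in a tuple are drawn independently and $m\ge2$, the same construction shows that the product of the $d$ image marginals is a weak limit of compatible joint distributions (Appendix C).

### 3.3 The identified set

A *candidate* is a law $\Lambda=P_1(ds)\,\kappa_s(dc_1,\dots,dc_d)$ in which all $d$ marginals of each $\kappa_s$ equal $\gamma$. We say that $\Lambda$ *glues* if, for almost every $s$, there are random variables $(Y_r)_{r\in\Gamma s}$ with

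$$(Y_{a_1r},\dots,Y_{a_dr})\sim\kappa_r\qquad\text{for every } r\in\Gamma s.\tag{3}$$

The group $\Gamma$ is countable and preserves null sets, so this does not depend on the version of $\kappa$.

**Theorem 3.5.** *Assume A3 and $m\ge2$. Every element of $\mathcal I$ is a candidate that glues. If $\Gamma$ is amenable, every candidate that glues belongs to $\mathcal I$.*

Solvable groups are amenable. The characterization therefore covers commuting maps $a_u$, and all styles from a coordinate-wise location–scale family, including Gaussian styles.

### 3.4 Undecidability

An *array* consists of a finite alphabet $\Omega$ and a probability distribution $\kappa$ on $\Omega^d$ with rational entries. Given a group $\Gamma$ generated by $a_1=1,a_2,\dots,a_d$, call $\kappa$ *extendible* if some random field $(Z_a)_{a\in\Gamma}$ satisfies

$$(Z_{a_1a},\dots,Z_{a_da})\sim\kappa\qquad\text{for every }a\in\Gamma .$$

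A field is *stationary* if its law is invariant under right translations.

**Theorem 3.6.** *Fix a group $\Gamma$ with generators $a_1=1,a_2,\dots,a_d$. If $\Gamma$ has a subgroup isomorphic to $\mathbb Z^2$, no algorithm decides whether a given array is extendible. The same holds if the extension must be stationary. If $\Gamma\cong\mathbb Z$, extendibility is decidable by linear programming.*

In particular, the stationary extension problem is undecidable for the window $\{0,e_1,e_2\}\subset\mathbb Z^2$.

Now suppose that the $d$ marginals of an array all equal $p$, and delete the letters with $p_i=0$. Cut $C$ along its first coordinate into consecutive slabs $C_i$ with $\gamma(C_i)=p_i$. The associated *step candidate* is

$$\Lambda^\kappa=P_1\otimes\sum_{i_1,\dots,i_d}\kappa(i_1,\dots,i_d)\ \gamma(\cdot\mid C_{i_1})\otimes\dots\otimes\gamma(\cdot\mid C_{i_d}).$$

It has the correct image marginals and the correct coupling of styles.

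**Theorem 3.7.** *Fix a model that satisfies A3, with $m\ge2$, real-analytic style maps and amenable $\Gamma$. Then $\Lambda^\kappa\in\mathcal I$ if and only if $\kappa$ is extendible. The problem of deciding from $\kappa$ whether $\Lambda^\kappa\in\mathcal I$ has the following status.*

*(a) It is undecidable if $\Gamma$ contains $\mathbb Z^2$, and decidable if $\Gamma$ is cyclic. For abelian $\Gamma$ these cases are exhaustive.*

*(b) For every $k\ge1$ and $d\ge2k+1$, Lebesgue-almost every choice of Gaussian style means and variances satisfies the hypotheses on the styles and makes the problem undecidable.*

The model is fixed and fully known in this theorem. The difficulty does not come from estimation or from a complicated generator: $g$ may be the identity.

## 4 Examples

Take $k=1$, $d=3$, $m\ge2$ and $f_u(t)=\lambda_u(1+t)$, with distinct positive $\lambda_u$ and $\lambda_1=1$. The styles are $\mathcal N(\lambda_u,\lambda_u^2)$, and $a_us=\lambda_us$. We have

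$$w(s,u)=(\lambda_u^{-1}-s\lambda_u^{-2},\ -\lambda_u^{-2}).$$

This is an invertible linear image of $(\lambda_u^{-1},\lambda_u^{-2})$. Three points of a parabola are not collinear, so A3 holds. We consider candidates $P_1\otimes\kappa$, where $\kappa$ is a coupling of three copies of $\gamma$.

**Scales 1, 2, 4.** Here $\Gamma\cong\mathbb Z$, and a tuple occupies three consecutive points of an orbit. By Theorem 3.5, $P_1\otimes\kappa\in\mathcal I$ exactly when $(c_1,c_2)$ and $(c_2,c_3)$ have the same law. Necessity follows from the overlap of consecutive tuples. For sufficiency, extend $\kappa$ to a stationary second-order Markov chain.

**Scales 1, 2, 3.** Here $\Gamma\cong\mathbb Z^2$, and a tuple occupies a triangle in the lattice $\{2^i3^js\}$. For orthogonal matrices $U,V$, the coupling $(c,Uc,Vc)$ gives an element of $\mathcal I$ exactly when $UV=VU$. Indeed, (3) forces $Y_{6s}=UVY_s=VUY_s$, and commuting matrices allow $Y_{2^i3^js}=U^iV^jc$. For general step candidates, Theorem 3.7 shows that there is no algorithmic test.

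## 5 Limitation and Future Work

Our results concern the full class of smooth invertible generators. The twists in Lemma 3.3 may have large derivatives, so a quantitative smoothness bound or an architectural bias could give a smaller risk than (2). We do not dispute the experiments of Xie et al. (2023).

Theorem 3.5 describes a weak closure, whose elements need not be attained by a single model. For non-amenable style groups we prove only that gluing is necessary. Undecidability concerns exact membership, with the number of slabs part of the input. On $\mathbb Z^2$, approximate extendibility can be tested (Wang & Navascués, 2018).

## A Proof of the description of compatible models

*Proof of Lemma 3.2.* Given a twist, put $g'(c,s)=g(\Phi_s(c),s)$ and keep the maps $f_u$. This model is compatible and has joint distribution $\Lambda_\Phi$.

Conversely, let $\theta'=(g',f'_1,\dots,f'_d)$ be compatible, with latent densities $p'_u$. Write $\Psi=g^{-1}\circ g'$ and $\Psi(z)=(c(z),s(z))$, where $z=(c',s')$. In the ratio of two domain densities, the Jacobian of $\Psi$ and the content density cancel:

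$$\log p'_u(z)-\log p'_{u_0}(z)=\sum_{i=1}^k(q_{u,i}-q_{u_0,i})(s_i(z)).$$

The left side is a sum of functions of single coordinates. Applying $\partial_j\partial_l$ with $j\ne l$ gives

$$\sum_i\Big[(q''_{u,i}-q''_{u_0,i})\,\partial_js_i\,\partial_ls_i+(q'_{u,i}-q'_{u_0,i})\,\partial_j\partial_ls_i\Big]=0 .$$

By A3, $\partial_js_i\,\partial_ls_i=0$ everywhere. Since $D\Psi$ is invertible, $\nabla s_i$ has exactly one nonzero entry at each point. Its position is locally constant, hence constant. So $s_i=h_i(z_{\pi(i)})$, with $\pi$ injective and each $h_i$ a diffeomorphism of $\mathbb R$.

If $z_{\pi(i)}$ were a content coordinate, $s_i$ would have the same law in every domain, contrary to A3. Therefore $s=h(s')$ for a diffeomorphism $h$, and

$$\Psi(c',s')=(\Phi_{h(s')}(c'),h(s'))$$

for a smooth family of diffeomorphisms $\Phi_s$. In both models the content has conditional law $\gamma$ given the style. Hence $\Phi_s$ preserves $\gamma$ for almost every $s$, and for every $s$ by continuity.

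Finally, $f_{u,i}^{-1}\circ h_i\circ f'_{u,\pi(i)}$ is a monotone bijection of $\mathbb R$ that preserves $\mathcal N(0,1)$. It is thus $\pm\mathrm{id}$. The sign is determined by whether $h_i$ increases, so it does not depend on $u$. Consequently $h\circ f'_u=f_u\circ\Pi$ for one signed permutation $\Pi$. With $s=f_1(\Pi t)\sim P_1$, the tuple generated by $\theta'$ is $(g(\Phi_{a_us}(c'),a_us))_u$. ∎

## B Proof of the approximation of content fields

*Proof of Lemma 3.3.* In Steps 1 and 2 we identify $(C,\gamma)$ with the open unit cube and its volume, using the normal distribution function in each coordinate.

Let $\mathcal D$ be the group generated by the time-one maps of smooth, compactly supported, divergence-free vector fields on the cube. By composing time-$\tau$ maps, each $\varphi\in\mathcal D$ extends to a smooth family $(\varphi^\tau)$ of volume-preserving diffeomorphisms with $\varphi^0=\mathrm{id}$ and $\varphi^1=\varphi$.

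**Step 1: permutations.** We show that for every permutation $\pi$ of the cubes of a regular grid and every $\varepsilon>0$, some $\varphi\in\mathcal D$ maps each grid cube $Q$ into $\pi(Q)$, apart from a set of total volume at most $\varepsilon$. This is classical (Anosov & Katok, 1970; Brenier & Gangbo, 2003), and we include a proof.

Errors add under composition, so it suffices to exchange two cubes with a common face. After an affine change of coordinates, they are the halves $y_1<0$ and $y_1>0$ of $(-1,1)^m$. For a large integer $p$, put

$$\rho=(y_1^{2p}+y_2^{2p})^{1/p},\qquad X=(-\partial_2\rho,\ \partial_1\rho,\ 0,\dots,0).$$

On $\{\rho>0\}$, the orbits of $X$ are the closed curves on which $\rho,y_3,\dots,y_m$ are constant. The field is homogeneous of degree one in $(y_1,y_2)$, so all these orbits have the same period $\tau_0$. It is also odd in $(y_1,y_2)$. The half-turn $(y_1,y_2)\mapsto(-y_1,-y_2)$ therefore commutes with the flow. On each orbit it is a nontrivial time shift of order two, so it is the time-$\tau_0/2$ map.

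Let $b=b(\rho,y_3,\dots,y_m)$ be smooth with compact support in $(0,1)\times(-1,1)^{m-2}$. The field $(\tau_0/2)bX$ is smooth and compactly supported in the box. It is divergence-free, because $X$ is and $b$ is constant along the orbits. Its time-one map is the half-turn on $\{b=1\}$. For large $p$ and suitable $b$, this set has almost the full volume of the box.

**Step 2: couplings.** We show that every coupling of $L$ copies of $\gamma$ is a weak limit of laws of $(\varphi_1(c),\dots,\varphi_L(c))$ with $\varphi_l\in\mathcal D$.

Take the grid of side $1/N$, with cubes $Q_i$. The masses that the coupling gives to the sets $Q_{i_1}\times\dots\times Q_{i_L}$ form a table with uniform marginals. Such tables form a rational polytope. We can thus approximate ours by one with uniform marginals and entries in $(NM)^{-m}\mathbb Z$, for some integer $M$.

Assign types $(i_1,\dots,i_L)$ to the cubes of side $1/(NM)$, in the proportions given by this table. For each $l$ and $i$, exactly $M^m$ small cubes have $i_l=i$. So some permutation $\pi_l$ of the small cubes sends each cube of type $(i_1,\dots,i_L)$ into $Q_{i_l}$. Apply Step 1 to each $\pi_l$. Letting all errors tend to zero and $N\to\infty$ proves the claim.

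**Step 3: reduction to finitely many values.** The $C$-valued random variables on $[0,1]$ form a separable metric space under $\mathbb E\min(1,|Y-Y'|)$. Choose a dense sequence $Y_1,Y_2,\dots$ in the set $\{\xi(s,\cdot):s\in S\}$. Let $\xi_L(s,\cdot)$ be the first element of $Y_1,\dots,Y_L$ nearest to $\xi(s,\cdot)$. This choice is Borel in $s$, and $\Lambda_{\xi_L}\to\Lambda_\xi$ by dominated convergence.

We may therefore assume that $\xi(s,\cdot)=Y_l$ for $s\in A_l$, where $A_1,\dots,A_L$ is a Borel partition of $S$. For a fixed partition, $\Lambda_\xi$ depends weakly continuously on the law of $(Y_1,\dots,Y_L)$. By Step 2 we may also assume $Y_l=\varphi_l(c)$.

**Step 4: interpolation.** Choose compact sets $K_l\subset A_l$ with $\sum_uP_u(S\setminus\bigcup_lK_l)<\varepsilon$. Choose smooth functions $\beta_l:S\to[0,1]$ with disjoint supports and $\beta_l=1$ on $K_l$. Then

$$\Phi_s=\varphi_1^{\beta_1(s)}\circ\dots\circ\varphi_L^{\beta_L(s)}$$

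is a twist that equals $\varphi_l$ for $s\in K_l$. Hence $\Lambda_\Phi$ is within $\varepsilon$ of $\Lambda_\xi$ in total variation. ∎

## C Proof of the translation bound

We use the following standard fact here and in Appendix D.

**Fact C.1.** *Let probability measures $\mu_n$ converge weakly to $\mu$ on a product of two Polish spaces, and let all of them have the same first marginal. Then $\int\psi\,d\mu_n\to\int\psi\,d\mu$ for every bounded Borel $\psi$ that is continuous in the second variable.*

To see this, use tightness to restrict the second variable to a compact set $K$. Lusin's theorem, applied to $x\mapsto\psi(x,\cdot)\in C(K)$, makes $\psi$ jointly continuous on a compact set whose measure is uniformly close to one. Tietze's theorem extends this restriction to a bounded continuous function with the same bound.

*Proof of Theorem 3.4.* (a) If $m=1$, a $\gamma$-preserving diffeomorphism is $\pm\mathrm{id}$. In a twist the sign is constant, so $\Lambda_\Phi$ is the true joint distribution.

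If $m\ge2$, A3 gives $u$ and $s_0$ with $a_us_0\ne s_0$. Let $\Phi_s$ rotate two content coordinates by a smooth angle that is $0$ near $s_0$ and $\pi$ near $a_us_0$. Then $c_u\ne c_1$ with positive probability under $\Lambda_\Phi$.

(b) Let $\xi_n$ assign independent $\gamma$-distributed values to the cubes of side $1/n$ in $S$. For almost every $s$, the points $a_us$ and $a_vs$ lie in different cubes for all large $n$. The law of $(s,c_u,c_v)$ under $\Lambda_{\xi_n}$ therefore tends to $P_1\otimes\gamma\otimes\gamma$. By Lemma 3.3, the same holds along some sequence $\Lambda_{\Phi^n}$.

Fix a translator $T$. Its risk under $\Lambda_{\Phi^n}$ is the mean of

$$\psi(s,c_u,c_v)=\int\ell\big(y,g(c_v,a_vs)\big)\,T\big(g(c_u,a_us),dy\big).$$

This function is bounded, Borel and continuous in $c_v$, and $(s,c_u)$ always has law $P_1\otimes\gamma$. By Fact C.1 the risks converge to $\int\psi\,d(P_1\otimes\gamma\otimes\gamma)$. Integrating first in $c_v$ shows that this is at least the right side of (2).

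For the upper bound, fix $\varepsilon>0$ and a dense sequence in $\mathcal X$. Let $y(s)$ be the first term that is within $\varepsilon$ of attaining the inner infimum in (2). The translator $g(c,a_us)\mapsto y(s)$ is Borel. By Lemma 3.2, $(s,c_v)\sim P_1\otimes\gamma$ under every compatible model. Its risk is thus always at most the right side of (2) plus $\varepsilon$. ∎

The proof of Lemma 3.3 applies without change when $(a_1s,\dots,a_ds)$ is replaced by independent styles $s_u\sim P_u$. These styles are almost surely distinct, so the fields $\xi_n$ make all $d$ contents independent in the limit. This proves the last statement of Section 3.2.

## D Proof of the characterization of the identified set

### D.1 Gluing is necessary

Let $\Lambda_{\Phi^n}\to\Lambda$. Each pair $(s,c_u)$ has law $P_1\otimes\gamma$ throughout, so $\Lambda$ is a candidate $P_1(ds)\kappa_s$.

Let $\mu_n$ be the law of $\big(s,(\Phi^n_{as}(c))_{a\in\Gamma}\big)$ on $S\times C^\Gamma$. Its coordinate marginals are fixed, so the sequence is tight. Pass to a subsequence with limit $P_1(ds)\nu_s(dy)$.

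Fix $a\in\Gamma$, a bounded Borel set $E\subset S$, and a bounded continuous $\psi$ on $C^d$. Let $\rho_a$ be the density of the law of $as$ with respect to $P_1$. It is continuous, hence bounded on $aE$. The substitution $r=as$ gives

$$\int 1_E(s)\,\psi\big((y_{a_ua})_u\big)\,d\mu_n=\int1_{aE}(r)\,\rho_a(r)\,\psi(c_1,\dots,c_d)\,d\Lambda_{\Phi^n}.$$

Apply Fact C.1 on both sides and undo the substitution:

$$\int_E\int\psi\big((y_{a_ua})_u\big)\,\nu_s(dy)\,P_1(ds)=\int_E\int\psi\,d\kappa_{as}\,P_1(ds).$$

Let $\psi$ range over a countable measure-determining family. For almost every $s$, we obtain that $(y_{a_ua})_u$ has law $\kappa_{as}$ under $\nu_s$, for all $a\in\Gamma$.

Next apply Fact C.1 to $1\{as=bs\}\min(1,|y_a-y_b|)$, which has mean zero under every $\mu_n$. For almost every $s$, it follows that $y_a=y_b$ holds $\nu_s$-almost surely whenever $as=bs$. So $Y_{as}=y_a$ is well defined, and it satisfies (3). ∎

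### D.2 Gluing is sufficient

We use three published results.

1. Let a countable amenable group act on a standard probability space by Borel bijections that preserve null sets. On an invariant conull Borel set, its orbit relation is an increasing union of Borel equivalence relations with finite classes (Connes et al., 1981).
2. A continuous map between compact metric spaces has a Borel right inverse on its image. This is a case of the Kuratowski–Ryll-Nardzewski selection theorem (Kechris, 1995, Theorem 12.13).
3. A probability kernel into a Polish space can be realized as a jointly measurable function of its argument and one uniform variable (Kallenberg, 2002, Lemma 3.22).

Let $\Lambda$ glue, and let $E_n$ be the relations from the first result. Shrink their invariant conull Borel domain $S_0$ so that (3) is solvable on every orbit in $S_0$. The sets

$$G_n=\{s\in S_0:(s,a_us)\in E_n\text{ for all }u\}$$

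increase to $S_0$.

Fix $n$. For an $E_n$-class $K$, call a law on $C^K$ *admissible* if its coordinate marginals are $\gamma$ and its marginal on $(a_1r,\dots,a_dr)$ is $\kappa_r$ for every $r\in K\cap G_n$. An admissible law exists: restrict a solution of (3) to $K$.

We can choose these laws measurably. List each class in lexicographic order as $r_1<\dots<r_j$, and index it by $r_1$. Split the classes into countably many Borel families, according to $j$, to which $r_i$ lie in $G_n$, and to the positions of the corresponding $a_ur_i$ in the list. Within a family, admissibility prescribes the value of one fixed continuous map on the compact space of couplings of $j$ copies of $\gamma$. The prescribed value is Borel in $r_1$. The second result gives a Borel choice $\nu_K$.

By the third result, realize all the $\nu_K$ as Borel functions of $r_1$ and a single uniform variable $\omega$. For $r\in K$, let $\xi(r,\omega)$ be the $r$-coordinate of this realization. Off $S_0$, let $\xi(r,\cdot)$ be a fixed $\gamma$-distributed variable.

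Then $\xi$ is a content field, and the conditional law of $\Lambda_\xi$ given $s$ equals $\kappa_s$ for $s\in G_n$. So $\Lambda_\xi$ is within $1-P_1(G_n)$ of $\Lambda$ in total variation. Lemma 3.3 gives $\Lambda_\xi\in\mathcal I$. Letting $n\to\infty$ gives $\Lambda\in\mathcal I$, which completes the proof of Theorem 3.5. ∎

## E Proof of undecidability

A Wang tile set is a finite set of unit squares with coloured sides. It *tiles* if translates of its squares can be placed at all sites of $\mathbb Z^2$ so that touching sides match. No algorithm decides whether a given set tiles (Berger, 1966). Distances in $\mathbb Z^2$ are taken in the maximum norm.

### E.1 A field whose local laws do not depend on the tiling

Given a set $\mathcal L\subset\Omega_0^3$, call $y\in\Omega_0^{\mathbb Z^2}$ *legal* if $(y_x,y_{x+e_1},y_{x+e_2})\in\mathcal L$ for all $x$.

**Lemma E.1.** *From a tile set $\mathcal T$ and an integer $R\ge1$ one can compute a finite alphabet $\Omega_0$, a set $\mathcal L\subset\Omega_0^3$, and, for any $Q\subset\mathbb Z^2$ of diameter at most $R$, a rational law $\sigma_Q$ on $\Omega_0^Q$, such that:*

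*(i) if a legal configuration exists, then $\mathcal T$ tiles;*

*(ii) if $\mathcal T$ tiles, there is a stationary, almost surely legal field whose marginal on every such $Q$ is $\sigma_Q$.*

*Proof.* **Step 1: a periodic colouring problem.** We build a graph $G$ that is 3-colourable exactly when $\mathcal T$ tiles; compare Burr (1984).

Use a Boolean variable for each statement "tile $\tau$ is at $x$". After splitting long clauses with auxiliary variables, tileability becomes satisfiability of a $\mathbb Z^2$-periodic 3-CNF formula, with finitely many variables and clauses per site.

The usual reduction to 3-colouring (Garey et al., 1976) has three parts. There is a palette triangle with vertices *true*, *false* and *neutral*. Each variable forms a triangle with its negation and *neutral*. Each clause has a finite gadget, attached to its literals and the palette, that can be coloured exactly when some literal has the colour of *true*.

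Give every site its own palette, used by the variables and clauses of that site. Join each palette vertex to the two differently named palette vertices at each neighbouring site. This forces all palettes to be coloured alike. The resulting graph $G$ has the required property. The group $\mathbb Z^2$ acts freely on its vertices and edges, with finitely many orbits.

**Step 2: wires.** Call the vertices and edges of $G$ *nodes*. Choose orbit representatives $n_0,\dots,n_{L-1}$, and put $D=2R+1$ and $M=DL$. Place the translate of $n_j$ by $x$ at the site

$$Mx+D(j,j).$$

Distinct nodes are at distance at least $D$. A vertex and an edge belong to different orbits, so their positions differ by at least $D$ in *both* coordinates.

An *incidence* is a pair $(v,e)$ with $v$ an endpoint of $e$. The positions of $v$ and $e$ are opposite corners of a rectangle. The two L-shaped lattice paths between them along its boundary are the two *wires* of the incidence. Wires of different incidences may cross or overlap. The system of wires is $M\mathbb Z^2$-periodic, and each site lies on finitely many wires.

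Label each wire by an element of $\mathbb Z_3$. The *sum* of an incidence is the sum of its two labels. Call a labelling *valid* if it meets these conditions:

- at each vertex, all incidences have the same sum;
- at each edge, the two incidences have different sums.

The sums in a valid labelling give a proper 3-colouring of $G$.

**Step 3: what a small set sees.** Let $Q$ have diameter at most $R$. Say that $Q$ *opens* an incidence if it meets both of its wires.

Such a $Q$ cannot meet two parallel sides of the rectangle, because they are at least $D>R$ apart. It therefore meets the two sides at $v$, or the two sides at $e$. All of $Q$ then lies within distance $R$ of that node. Since $D>2R$, this can hold for only one node.

It follows that the vertices of the incidences opened by $Q$ form a set $V(Q)$ that is empty, a single vertex, or the two ends of an edge.

Define a law $\sigma^0_Q$ on the labels of the wires that meet $Q$. First give the members of $V(Q)$ distinct colours in $\mathbb Z_3$, uniformly at random. Then choose the labels uniformly, subject to each opened incidence having the colour of its vertex as its sum. This law is rational and computable from $G$ and $Q$.

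Suppose that $G$ has a proper colouring. Apply one uniformly random permutation of $\mathbb Z_3$ to all colours. Then, independently for each incidence $(v,e)$, label its wires by a uniformly random pair whose sum is the colour of $v$. This labelling is valid.

The colours on $V(Q)$ are distinct and uniformly distributed. For an incidence with only one wire meeting $Q$, that wire has a uniform label, independent of all colours and of the other incidences. So the labels of the wires meeting $Q$ have law $\sigma_Q^0$, whichever colouring we started from.

**Step 4: the field.** A letter of $\Omega_0$ consists of a phase $r\in\{0,\dots,M-1\}^2$ and a labelling of the wires through $r$. By periodicity, a labelling of all wires assigns to each site $x$ a letter with phase $x\bmod M$.

Let $\mathcal L$ consist of the triples of letters with the following properties.

- The phases are $r$, $r+e_1$, $r+e_2$ modulo $M$, for some $r$.
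- The first letter agrees with each of the other two on their common wires.
- If $r$ is the position of a node, the first letter meets the validity condition at that node.

The last requirement makes sense because all wires of the incidences of a node pass through its position.

After a translation, a legal configuration has phase $x\bmod M$ at each $x$. Its labels are constant along each wire, and they form a valid labelling. This proves (i).

Define $\sigma_Q$ by choosing a uniform offset $o\in\{0,\dots,M-1\}^2$, drawing labels from $\sigma^0_{Q+o}$, and assigning to $x\in Q$ the letter at $x+o$. By periodicity, translating $Q$ simply translates $\sigma_Q$.

If $\mathcal T$ tiles, take the random labelling of Step 3 and shift it by an independent uniform offset. This gives a legal field with all the marginals $\sigma_Q$. Average its translates over growing boxes and take a weak limit point. The limit is stationary and almost surely legal, and it has the same marginals $\sigma_Q$. This proves (ii). ∎

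### E.2 The extension problem

*Proof of Theorem 3.6.* Let $H=\langle h_1,h_2\rangle\le\Gamma$ be isomorphic to $\mathbb Z^2$, and identify $h_i$ with $e_i$. Let $F$ be a ball about $1$ in the word metric that contains $h_1$ and $h_2$. Write

$$F'=\bigcup_uFa_u=\bigsqcup_iQ_ib_i ,$$

where $Q_i\subset H$ and the $b_i$ lie in distinct right cosets of $H$. Choose $R\ge1$ to bound the diameters of the $Q_i$. These are finitely many data that depend only on the fixed group and its generators, so they can be built into an algorithm.

**The array.** Given $\mathcal T$, apply Lemma E.1. Draw $y\in\Omega_0^{F'}$ by using the law $\sigma_{Q_i}$ on $Q_ib_i$, independently for each $i$. Put $\Omega=\Omega_0^F$, and define $z^u\in\Omega$ by $z^u(b)=y_{ba_u}$. Let $\kappa$ be the law of $(z^1,\dots,z^d)$. This array is computable from $\mathcal T$. Every point of its support satisfies

$$z^u(b)=z^1(ba_u)\qquad\text{whenever } b,\ ba_u\in F.\tag{4}$$

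We can also check whether every point of its support satisfies

$$\big(z^1(1),z^1(h_1),z^1(h_2)\big)\in\mathcal L.\tag{5}$$

We claim that $\mathcal T$ tiles if and only if this check succeeds and $\kappa$ is extendible.

**A tiling gives an extension.** Put an independent copy of the field from Lemma E.1(ii) on each right coset $Hb$, using $h\mapsto hb$. By stationarity on $H$, the law of the resulting field $(Y_a)_{a\in\Gamma}$ does not depend on the coset representatives. It is therefore invariant under right translations.

The field $Z_a=(Y_{ba})_{b\in F}$ is then stationary, and $(Z_{a_1},\dots,Z_{a_d})\sim\kappa$. So it is a stationary extension of $\kappa$. Condition (5) holds because $Y$ is almost surely legal on $H$.

**An extension gives a tiling.** Suppose that (5) holds and that $\kappa$ is extendible. Since $\Gamma$ is countable, there is a configuration $(z_a)$ with $(z_{a_1a},\dots,z_{a_da})$ in the support of $\kappa$ for every $a$. By (4),

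$$z_{ea}(b)=z_a(be)\qquad\text{whenever } b,\ be\in F,$$

for each generator $e=a_u$. Substituting $a_u^{-1}a$ for $a$ and $ba_u^{-1}$ for $b$ gives the same identity for $e=a_u^{-1}$. Induction on word length now gives $z_a(b)=z_{ba}(1)$ for all $b\in F$.

By (5), the configuration $h\mapsto z_h(1)$ on $H$ is legal. Lemma E.1(i) shows that $\mathcal T$ tiles.

This proves the claim, both with and without the requirement of stationarity. An algorithm for either extension problem would contradict Berger's theorem.

**The cyclic case.** Let $\Gamma=\mathbb Z$, and let $J$ be the smallest integer interval containing $a_1,\dots,a_d$. Consider laws on $\Omega^J$ with two properties: the marginal on $(a_1,\dots,a_d)$ is $\kappa$, and the marginals on the first and the last $|J|-1$ sites agree after a shift.

Averaging the translates of an extension and passing to a limit gives such a law. Conversely, such a law extends to a stationary Markov chain of order $|J|-1$. Its existence is a rational linear feasibility problem. ∎

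### E.3 Membership in the identified set

*Proof of Theorem 3.7.* Every non-identity element of $\Gamma$ is real-analytic, so its fixed points form a null set. Hence $a\mapsto as$ is injective for almost every $s$. For $\Lambda^\kappa$, condition (3) thus asks for a $C$-valued field indexed by $\Gamma$.

Recording slab indices turns such a field into an extension of $\kappa$. Conversely, given an extension $(Z_a)$, draw $Y_{as}$ from $\gamma(\cdot\mid C_{Z_a})$, conditionally independently over $a$. This solves (3). By Theorem 3.5, $\Lambda^\kappa\in\mathcal I$ exactly when $\kappa$ is extendible.

(a) An array with unequal marginals is never extendible, and equality of the marginals can be checked. A membership algorithm for step candidates would therefore decide extendibility for all arrays. So Theorem 3.6 gives undecidability when $\Gamma$ contains $\mathbb Z^2$.

The group $\Gamma$ is nontrivial by A3. It is torsion-free, because an increasing bijection of $\mathbb R$ of finite order is the identity. If it is cyclic, it is thus isomorphic to $\mathbb Z$, and Theorem 3.6 gives decidability. If it is abelian, it is isomorphic to $\mathbb Z^r$ with $r\ge1$, so one of the two cases applies.

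(b) Let the $i$-th style coordinate in domain $u$ be $\mathcal N(\mu_{u,i},\sigma_{u,i}^2)$. For every $s$, the vector $w(s,u)$ is the image of

$$(\mu_{u,i}\sigma_{u,i}^{-2},\ \sigma_{u,i}^{-2})_{i\le k}$$

under an invertible linear map that does not depend on $u$. For almost every choice of parameters, $2k+1$ of these points are affinely independent, so A3 holds.

The maps $f_u$ are affine with diagonal linear parts. They are analytic, and $\Gamma$ is solvable, hence amenable.

The commutator of $a_2$ and $a_3$ is a translation by some vector $\tau$, and $\tau_1\ne0$ for almost every choice of parameters. Its conjugate by $a_2$ is a translation whose first coordinate is $(\sigma_{2,1}/\sigma_{1,1})\tau_1$. The ratio $\sigma_{2,1}/\sigma_{1,1}$ is irrational for almost every choice. The two translations then generate a copy of $\mathbb Z^2$, and part (a) applies. ∎
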